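# ON FALSE MAXIMA OF LOWER SEMICONTINUOUS PSEUDOCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set test of Hassouni and Jaddar recognizes the global maxima of a radially continuous pseudoconvex function on a convex set where it is subdifferentiable. We determine at which levels the test can accept a non-maximal point when the function is only lower semicontinuous. For the Clarke–Rockafellar subdifferential, in a Banach space of dimension at least two, a bounded set of reals can consist of such false levels if and only if its complement has positive inner measure in every interval. In dimension at least four, the same holds for the upper Dini subdifferential, while for the Fréchet subdifferential the condition is nowhere density. If the feasible set has interior in $\mathbb R^n$, and a function pseudoconvex for the Clarke–Rockafellar subdifferential is Fréchet subdifferentiable on it, the test is correct at almost every level. For $n\ge4$, any compact null set can still consist of false levels.

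**Résumé.** Nous caractérisons les ensembles bornés de niveaux où le critère de maximalité de Hassouni et Jaddar peut être en défaut sans continuité radiale. La caractérisation vaut dès la dimension deux pour le sous-différentiel de Clarke–Rockafellar, et dès la dimension quatre pour ceux de Dini supérieur et de Fréchet.

## 1. Introduction

Pseudoconvex functions go back to Mangasarian [8]. Their global maxima on a convex set can be recognized by checking a first order condition along one level set. For convex functions, tests of this kind are due to Strekalovsky (see [13]) and to Hiriart-Urruty and Ledyaev [7]; see also [3]. The work closest to ours is that of Hassouni and Jaddar [6], who extended the test to pseudoconvex functions and abstract subdifferentials. Radial continuity is a standing assumption of their Section 4. It is used in the proof of their Theorem 4.1, although the statement does not repeat it. Other parts of the theory need only lower semicontinuity [2, 6], so one may ask how much of the test survives in that setting.

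It is easy to make the test fail at one level. We describe exactly the bounded sets of levels at which it can fail simultaneously, for a single function and a single feasible set. This is done from dimension two on for the Clarke–Rockafellar subdifferential, and from dimension four on for the upper Dini and Fréchet subdifferentials. With the first two, the test can fail on a residual subset of $(0,1)$ of measure arbitrarily close to $1$, but never at almost every level of an interval. With the third, the failures are nowhere dense. We know of no earlier study of these exceptional sets.

Section 2 fixes the notation. Section 3 gives the restrictions on false levels, including an almost everywhere version of the test. Section 4 contains the examples. The four-dimensional one borrows the Cantor set scheme behind Whitney's example [14] and Ferry's example for distance functions [4]. Section 5 states the characterizations and discusses low dimensions.

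## 2. Preliminary notions and tools

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.). We write $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and
$$N(C,x)=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le0\ \text{ for all }y\in C\}.$$

Let $f(x)<+\infty$. The Fréchet subdifferential $\partial^Ff(x)$ consists of the $x^*$ with $f(y)\ge f(x)+\langle x^*,y-x\rangle+o(\|y-x\|)$. The upper Dini, Clarke–Rockafellar and dag subdifferentials $\partial^{D_+}f(x)$, $\partial^{CR}f(x)$, $\partial^\dagger f(x)$ consist of the $x^*\in X^*$ majorized, respectively, by
$$f^{D_+}(x,v)=\limsup_{\tau\downarrow0}\frac{f(x+\tau v)-f(x)}\tau,$$
$$f^\uparrow(x,v)=\sup_{\varepsilon>0}\ \limsup_{\substack{y\to x,\ f(y)\to f(x)\\ \tau\downarrow0}}\ \inf_{\|v'-v\|\le\varepsilon}\frac{f(y+\tau v')-f(y)}\tau,$$
$$f^\dagger(x,v)=\limsup_{y\to x,\ \tau\downarrow0}\frac{f(y+\tau(v+x-y))-f(y)}\tau .$$
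All subdifferentials are empty where $f=+\infty$. We apply Penot's operator $\partial^\dagger$ [9] only to real-valued functions. Both $\partial^{D_+}f$ and $\partial^{CR}f$ lie between $\partial^Ff$ and $\partial^\dagger f$.

We use three facts about $\partial^{CR}$.

**(R1)** If $\partial^{CR}f(x)\ne\emptyset$, then $f^\uparrow(x,\cdot)$ is its support function [10].

**(R2)** In $\mathbb R^n$, if $x_k\to x$, $f(x_k)\to f(x)$, $x_k^*\in\partial^Ff(x_k)$ and $x_k^*\to x^*$, then $x^*\in\partial^{CR}f(x)$ [11, Chapter 8].

**(R3)** If $f(x)<+\infty$ and $0\notin\partial^{CR}f(x)$, there are $\delta,L>0$ with the following property. Whenever $\|y-x\|<\delta$, $|f(y)-f(x)|<\delta$ and $0<\tau<\delta$, some $y'$ satisfies $\|y'-y\|\le L\tau$ and $f(y')<f(y)-\tau$.

To obtain (R3), choose $v$ with $f^\uparrow(x,v)<-1$ and take $\varepsilon=1$, $L=\|v\|+1$.

The function $f$ is *pseudoconvex* for $\partial$ if
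$$x^*\in\partial f(x),\quad\langle x^*,y-x\rangle\ge0\quad\Longrightarrow\quad f(y)\ge f(x).$$
It is *strictly pseudoconvex* if the conclusion is strict for $y\ne x$.

**Definition 2.1.** *A pair $(f,C)$ is $\partial$-admissible if $f$ is l.s.c. and pseudoconvex for $\partial$, the set $C$ is nonempty and convex, and $\partial f(x)\neq\emptyset$ for all $x\in C$. A number $\lambda\in f(C)$ is a false level if $\inf_Cf<\lambda<\sup_Cf$ and*
$$\partial f(x)\subset N(C,x)\quad\text{for all }x\in C\text{ with }f(x)=\lambda .$$
*The set of false levels is denoted by $\mathcal F_\partial(f,C)$.*

The sufficiency part of [6, Theorem 4.1] says that, under the hypotheses made there, which include radial continuity, there is no false level. Some continuity is needed. If $C=[0,2]$, $f(x)=x$ for $x\ge1$ and $f(x)=4-x$ for $x<1$, then the level $2$ is false for $\partial^F$, $\partial^{D_+}$ and $\partial^{CR}$.

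The following property of a set $\Lambda\subset\mathbb R$ will be central.

**(M)** *Every nonempty open interval contains a compact set of positive measure disjoint from $\Lambda$.*

If $g$ is nondecreasing on an interval $I$, then $g(I)$ is a Borel set whose measure is the variation of the continuous part of $g$. Hence
$$|g(I)|\ge\int_Ig'. \tag{1}$$

Finally, call a compact set $K\subset\mathbb R$ a *block* if $|K|>0$ and
$$\limsup_{s\uparrow t}\frac{|K\cap[s,t]|}{t-s}=1$$
at each $t$ that is a limit of points of $K$ from the left. Nondegenerate compact intervals are blocks.

**Lemma 2.1.** *Every compact set $K_0\subset\mathbb R$ of positive measure contains a block.*

*Proof.* Put $\varepsilon_j=4^{-j}$ for $j\geq 1$. Call $[a,b]$ *$j$-good* if $0<b-a\le\varepsilon_j$, $a$ is a density point of $K_0$, and $|K_0\cap[a,t]|\ge(1-\varepsilon_j)(t-a)$ for all $t\in[a,b]$. All sufficiently short intervals starting at a given density point are $j$-good.

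Let $U_1$ be a $1$-good interval. Suppose $U_j$ is a finite disjoint union of $j$-good intervals. In each component $[a,b]$, choose a $(j+1)$-good interval $[a,a+\eta]$ with $\eta<b-a$. By Vitali's theorem, choose also finitely many disjoint $(j+1)$-good intervals in $(a+\eta,b)$ that cover $K_0\cap[a+\eta,b]$ up to measure $\varepsilon_j\eta$. Let $U_{j+1}$ be the union of the chosen intervals. Then
$$|U_{j+1}\cap[a,t]|\ge(1-2\varepsilon_j)(t-a)\qquad(t\in[a,b]).$$
The set $U_{j+1}\cap[a,t]$ is a disjoint union of initial segments of components of $U_{j+1}$, so the estimate can be iterated. For $K=\bigcap_jU_j\subset K_0$ it gives
$$|K\cap[a,t]|\ge(t-a)\prod_{i\ge j}(1-2\varepsilon_i).$$
Thus $|K|>0$. If $t$ is a limit of points of $K$ from the left, it differs from the left endpoint $a_j$ of its component in $U_j$. Taking $s=a_j$ proves the density condition. □

## 3. Restrictions on false levels

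If $(f,C)$ is admissible, then $f$ is quasiconvex on $C$. Indeed, for $x\in[a,b]\subset C$ and $x^*\in\partial f(x)$, one of $\langle x^*,a-x\rangle$ and $\langle x^*,b-x\rangle$ is nonnegative. The next lemma produces levels that are not false.

**Lemma 3.1.** *Let $(f,C)$ be $\partial$-admissible, and let $a,b\in C$ and $f(a)\le\alpha<f(b)$. Put $v=b-a$, $x_s=a+sv$ and $g(s)=f(x_s)$. There is $s_0\in(0,1)$ such that:*

**i)** *on $[s_0,1]$, $g$ is nondecreasing and left continuous, with values in $(\alpha,f(b)]$;*

**ii)** *$\langle x^*,v\rangle>0$ for all $s\in[s_0,1]$ and $x^*\in\partial f(x_s)$;*

**iii)** *$g([s_0,1))$ contains no false level.*

*Proof.* By lower semicontinuity, $g>\alpha$ on some $[s_0,1]$. For such $s$ and $x^*\in\partial f(x_s)$, pseudoconvexity gives $\langle x^*,a-x_s\rangle<0$, which is ii). It then gives $g(s')\ge g(s)$ for $s'\ge s$. A nondecreasing l.s.c. function is left continuous, so i) holds. For $s<1$ we have $\langle x^*,b-x_s\rangle>0$, hence $x^*\notin N(C,x_s)$. This proves iii). □

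**Theorem 3.1.** *Let $(f,C)$ be $\partial$-admissible in a Banach space.*

**i)** *If $\partial=\partial^{D_+}$, or if $\partial f\supset\partial^{CR}f$, then $\mathcal F_\partial(f,C)$ has property* (M).

**ii)** *If $\partial=\partial^F$, then $\mathcal F_\partial(f,C)$ is nowhere dense.*

*Proof.* It suffices to consider an open interval $I$ containing a false level $f(b)$, $b\in C$. Choose $a\in C$ and $\alpha\in I$ with $f(a)\le\alpha<f(b)$. By Lemma 3.1, $g([s_0,1))$ is a subset of $I$ free of false levels.

**i)** By (1), it is enough to show that $g'>0$ almost everywhere on $[s_0,1)$. For $\partial^{D_+}$ this follows at once from Lemma 3.1 ii).

Suppose $\partial f\supset\partial^{CR}f$. Let $s\in(s_0,1)$ be a point where $g$ is differentiable, and let $x^*\in\partial f(x_s)$. Since $0\notin\partial^{CR}f(x_s)$, (R3) applies at $x_s$. For $s'>s$ close to $s$ and $g(s')-g(s)<\tau<\delta$, it gives $y'$ with
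$$\|y'-x_{s'}\|\le L\tau,\qquad f(y')<g(s).$$
By pseudoconvexity, $\langle x^*,y'-x_s\rangle<0$. Hence $(s'-s)\langle x^*,v\rangle\le L\tau\|x^*\|$. Letting $\tau$ decrease, we get
$$g(s')-g(s)\ge\frac{\langle x^*,v\rangle}{L\|x^*\|}\,(s'-s). \tag{2}$$
So $g'(s)>0$.

**ii)** For $m\in\mathbb N$, put
$$E_m=\{s\in[s_0,1]:\ g(s')\ge g(s)-m|s'-s|\ \text{ for all }s'\in[s_0,1]\}.$$
These sets are closed because $g$ is l.s.c. They cover $[s_0,1]$ because $g$ is bounded there and $\partial^Ff(x_s)\ne\emptyset$. By Baire's theorem, some $E_m$ contains an open interval $J$, on which $g$ is Lipschitz. By Lemma 3.1 ii), $g$ is not constant on $J$. Thus $g(J)\subset I$ is a nondegenerate interval without false levels. □

When the two kinds of hypotheses are combined and $C$ is solid, the test is correct almost everywhere.

**Theorem 3.2.** *Let $(f,C)$ be $\partial^{CR}$-admissible in $\mathbb R^n$. Suppose that $C$ has nonempty interior and that $\partial^Ff(x)\ne\emptyset$ for all $x\in C$. Then $\mathcal F=\mathcal F_{\partial^{CR}}(f,C)$ is nowhere dense and has measure zero.*

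*Proof.* The pair is also $\partial^F$-admissible, and $\mathcal F\subset\mathcal F_{\partial^F}(f,C)$. So $\mathcal F$ is nowhere dense.

Fix $\lambda_0=f(p)\in\mathcal F$, with $p\in C$. We first find a ball in $C$ on which $f\le\lambda_0$. Since $0\notin\partial^{CR}f(p)$, there is $u$ with $f^\uparrow(p,u)<0$. By (R1) and the inclusion $\partial^{CR}f(p)\subset N(C,p)$,
$$f^\uparrow(p,c-p+\varepsilon u)<0\qquad(c\in C,\ \varepsilon>0).$$
Hence, arbitrarily near any $c\in\operatorname{int}C$, there is $c'\in C$ such that $f(p+\tau(c'-p))<\lambda_0$ for some $\tau\in(0,1)$. Choose $n$ such points $c'$ with the vectors $c'-p$ linearly independent. The corresponding points $p+\tau(c'-p)$, together with $p$, span a solid simplex in $C$. By quasiconvexity, $f\le\lambda_0$ on it. Let $a$ and $r$ be the center and radius of a ball in this simplex.

Now let $\lambda=f(b)>\lambda_0$ be a false level, $b\in C$, and apply Lemma 3.1 with $\alpha=\lambda_0$. For $s\in[s_0,1]$ and $x^*\in\partial^{CR}f(x_s)$, pseudoconvexity applied to the points of the ball gives
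$$r\|x^*\|\le\langle x^*,x_s-a\rangle\le\langle x^*,v\rangle .$$
Take the constants $\delta,L$ of (R3) at $b$. Since $g(s)\to\lambda$ as $s\uparrow1$, the proof of (2) works with these constants for all $s<s'<1$ close to $1$. Thus $g'\ge r/L$ almost everywhere near $1$.

Since $\partial^Ff(b)\ne\emptyset$, there is also $m>0$ with $\lambda-g(s)\le m(1-s)$ near $1$. For small $\tau>0$, the set $g([1-\tau/m,1))$ therefore lies in $[\lambda-\tau,\lambda]\setminus\mathcal F$. By (1), its measure is at least $r\tau/(Lm)$.

So no point of $\mathcal F\cap(\lambda_0,\infty)$ is an outer density point of $\mathcal F$. By Lebesgue's density theorem, this set is null. Countably many choices of $\lambda_0$ cover $\mathcal F$ except for at most one point. □

## 4. Construction of pseudoconvex functions

The sublevel sets of our examples are bounded by a convex graph that moves downwards as the level increases. At a prescribed level, every point of the graph is at rest except one or two.

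Let $W:\mathbb R\times\mathbb R^d\to\mathbb R$ satisfy:

**(W1)** $W$ and $\nabla_yW$ are continuous, and each $W(t,\cdot)$ is $C^2$ with $\|D_y^2W\|\le1$;

**(W2)** each $W(\cdot,y)$ is nondecreasing and maps $\mathbb R$ onto $\mathbb R$.

Define
$$H(t,y)=\|y\|^2-W(t,y),\qquad f(y,z)=\min\{t:\ H(t,y)\le z\}. \tag{3}$$
Then $D_y^2H\ge I$, and $S_t=\{f\le t\}$ is the epigraph of $H(t,\cdot)$. So $f:\mathbb R^{d+1}\to\mathbb R$ is l.s.c. and quasiconvex.

Call $(t,y)$ *active* if $W(s,y)<W(t,y)$ for all $s<t$. Then
$$f(y,z)=t\iff (t,y)\text{ is active and }z=H(t,y). \tag{4}$$
For $x=(y,z)$ and $t=f(x)$, put $\nu(x)=(\nabla_yH(t,y),-1)$.

**Proposition 4.1.** *Let $x=(y,z)$, $t=f(x)$, $\nu=\nu(x)$ and $\sigma>0$.*

**i)** *We have $\partial^\dagger f(x)\subset\mathbb R_+\nu$. Moreover $f(x')>f(x)$ whenever $x'\ne x$ and $\langle\nu,x'-x\rangle\ge0$.*

**ii)** *If all the functions $W(\cdot,y')$ are $\sigma$-Lipschitz, then $0\notin\partial^\dagger f(x)$.*

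**iii)** *If $W(\cdot,y)$ has derivative $\sigma$ at $t$, then $f$ is Fréchet differentiable at $x$, with gradient $\nu/\sigma$.*

**iv)** *Suppose $W(\cdot,y)$ is $\sigma$-Lipschitz near $t$. Then $0\notin\partial^{D_+}f(x)$. If its upper left derivative at $t$ equals $\sigma$, then $\nu/\sigma\in\partial^{D_+}f(x)$. If its left derivative at $t$ exists and equals $\sigma$, then $\nu/\sigma\in\partial^Ff(x)$.*

By i), $f$ is strictly pseudoconvex for any $\partial$ such that $\partial f\subset\partial^\dagger f$ and $0\notin\partial f(x)$ for all $x$.

*Proof.* **i)** Let $p\in\operatorname{int}S_t$. Continuity of $H$ gives $f(p)<t$, so $f(p)<f(x')$ for $x'$ near $x$. By quasiconvexity,
$$f(x'+\tau(p-x'))\le f(x')\qquad(0\le\tau\le1). \tag{5}$$
Hence $f^\dagger(x,p-x)\le0$, and $\partial^\dagger f(x)\subset N(S_t,x)=\mathbb R_+\nu$. The second assertion follows from the strict convexity of $H(t,\cdot)$.

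**ii)** Let $e=(0,1)\in\mathbb R^d\times\mathbb R$. The Lipschitz bound gives
$$f(x'+\sigma\tau e)\le f(x')-\tau\qquad(x'\in\mathbb R^{d+1},\ \tau>0). \tag{6}$$
Together with (5), this yields $f^\dagger(x,p+\sigma e-x)\le-1$.

For the remaining parts, let $x'=(y',z')\to x$ with $t'=f(x')\to t$. Write
$$z'-z=[H(t',y')-H(t',y)]+[H(t',y)-H(t,y)].$$
Since $\nabla_yH$ is continuous, we obtain
$$W(t',y)-W(t,y)=\langle\nu,x'-x\rangle+o(\|x'-x\|). \tag{7}$$

**iii)** Here $x\in\operatorname{int}S_s$ for every $s>t$, so $f$ is continuous at $x$. The left side of (7) is $(\sigma+o(1))(t'-t)$, which gives the claim.

**iv)** Inequality (6) holds for $x'=x$ and small $\tau$. So $0\notin\partial^{D_+}f(x)$.

Along a sequence $x'\to x$ on which $f(x')$ stays away from $t$, the difference quotients tend to $+\infty$, by lower semicontinuity. In checking the subgradient inequalities we may therefore assume $t'\to t$.

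If the left derivative is $\sigma$, the left side of (7) is at most $(\sigma+o(1))(t'-t)$, for either sign of $t'-t$. Hence $\nu/\sigma\in\partial^Ff(x)$.

Suppose only that the upper left derivative is $\sigma$, and take $x'=x+\tau v$. If $\langle\nu,v\rangle\ge0$, then $t'\ge t$ by i). The Lipschitz bound and (7) give $f^{D_+}(x,v)\ge\langle\nu,v\rangle/\sigma$.

If $\langle\nu,v\rangle=-\beta<0$, choose $s_k\uparrow t$ with $W(t,y)-W(s_k,y)=(\sigma+o(1))(t-s_k)$. Fix $\theta\in(0,1)$ and put $\tau_k=\theta\sigma(t-s_k)/\beta$. By (7) and the monotonicity of $W(\cdot,y)$, we have $f(x+\tau_kv)>s_k$ for large $k$. Thus $f^{D_+}(x,v)\ge-\beta/(\theta\sigma)$. Let $\theta\uparrow1$. □

The feasible set is chosen after the function. By a convex body we mean a compact convex set with nonempty interior.

**Proposition 4.2.** *Let $Z$ be a nonempty bounded set of active pairs such that*
$$W(t',y')-W(t,y')\le\tfrac12\|y'-y\|^2\qquad\text{for all }(t,y),(t',y')\in Z. \tag{8}$$
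*Put $\widehat Z=\{(y,H(t,y)):(t,y)\in Z\}$. There is a convex body $C\supset\widehat Z$ with $\inf_Cf<0$, $\sup_Cf>1$, and $\partial^\dagger f(x)\subset N(C,x)$ for all $x\in\widehat Z$.*

*Proof.* The function
$$h(y')=\sup_{(t,y)\in Z}\big[H(t,y)+\langle\nabla_yH(t,y),y'-y\rangle\big]$$
is finite, convex and Lipschitz. For two pairs of $Z$, (8) and $D^2_yH\ge I$ give
$$H(t',y')\ge H(t,y')-\tfrac12\|y'-y\|^2\ge H(t,y)+\langle\nabla_yH(t,y),y'-y\rangle .$$
So the epigraph $P$ of $h$ contains each $x\in\widehat Z$, and $\nu(x)\in N(P,x)$.

For large $z$, the point $(0,z)$ is interior to $P$ and satisfies $f(0,z)<0$. Since $H(1,\cdot)$ grows quadratically, $P$ also contains a point where $f>1$. Intersect $P$ with a sufficiently large closed ball and apply Proposition 4.1 i). □

We first work in the plane.

**Theorem 4.1.** *Let $\Lambda\subset(0,1)$ have property* (M)*. There are an l.s.c. function $f:\mathbb R^2\to\mathbb R$ and a convex body $C$ such that, whenever $\partial^{CR}f\subset\partial f\subset\partial^\dagger f$:*

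**i)** *$f$ is strictly pseudoconvex and $\partial f$ is nonempty everywhere;*

**ii)** *every $\lambda\in\Lambda$ is a false level, and $f^{-1}(\lambda)$ is a single point.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Fix $0<\eta\le1/8$ with $2\eta\|\psi''\|_\infty\le1$. For $j\ge1$ and $0\le i\le2^j$, put $\psi_{ji}(y)=\psi(2^jy-i)$. By (M), choose compact sets
$$K_{ji}\subset\big((i-3)2^{-j},(i-2)2^{-j}\big)\setminus\Lambda,\qquad0<|K_{ji}|\le\eta8^{-j}.$$
Replace $K_{ji}$ by the support of Lebesgue measure restricted to it. It then has positive measure in every neighborhood of each of its points. Define
$$w(t,y)=\mathbf 1_{\{|t|\ge2\}}+\sum_{j,i}\mathbf 1_{K_{ji}}(t)\psi_{ji}(y),\qquad W(t,y)=\int_0^tw(s,y)\,ds .$$

For each $j$, a point $y$ lies in the supports of at most two of the $\psi_{ji}$. The series for $W$, grouped by $j$, therefore converges uniformly together with its first two $y$-derivatives, and
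$$|\partial_y^2W|\le\sum_{j\ge1}2\eta\,8^{-j}4^j\|\psi''\|_\infty\le1 .$$
So (W1) and (W2) hold. Define $f$ by (3).

If the term of index $(j,i)$ is nonzero at $(t,y)$, then
$$2^{-j}<y-t<4\cdot2^{-j}. \tag{9}$$
This allows at most two values of $j$, each with at most one $i$. All the $K_{ji}$ lie in $(-2,2)$, so $w\le2$. By Proposition 4.1 i) and ii), $f$ is strictly pseudoconvex.

We claim that the active pairs $(t,y)$ are exactly the following:

- (a) those with $t\le-2$ or $t>2$ that are not covered below;
- (b) some of those with $t\in K_{ji}$ and $\psi_{ji}(y)>0$ for an index $(j,i)$;
- (c) all those with $y=t\in[0,1]$.

Every pair with $t\le-2$ or $t>2$ is clearly active. Let $(t,y)$ be active, with $-2<t\le2$, and suppose that every term of the sum vanishes at $(t,y)$. Each term then vanishes at $(s,y)$ for $s$ near $t$, because $K_{ji}$ is compact. So there are $s_k\uparrow t$ and terms with $j\to\infty$ that are nonzero at $(s_k,y)$. By (9), $y=t$, and the location of the supports gives $y\in[0,1]$.

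Conversely, let $t\in[0,1]$. For each $j$ there is $i$ with $\psi_{ji}(t)=1$, and then $K_{ji}\subset(t-4\cdot2^{-j},t)$. So $(t,t)$ is active, and the claim follows.

In each of the three cases, there is $c>0$ such that $\{s:w(s,y)\ge c\}$ has positive measure in every neighborhood of $t$. Choose $s_k\to t$ at which $W(\cdot,y)$ has a derivative $\sigma_k\in[c,2]$. The pairs $(s_k,y)$ are active. Thus
$$x_k=(y,H(s_k,y))\to x=(y,H(t,y)),\qquad f(x_k)\to f(x).$$
By Proposition 4.1 iii), $f$ has the bounded sequence of gradients $\nu(x_k)/\sigma_k$ at these points. By (R2), $\partial^{CR}f(x)\ne\emptyset$. In view of (4), this proves i).

Take $Z=\{(t,t):0\le t\le1\}$. Inequality (8) is trivial for $t'\le t$. For $t<t'$, (9) gives
$$W(t',t')-W(t,t')\le\sum_{2^{-j}<t'-t}2\eta8^{-j}\le\tfrac{16}7\eta\,(t'-t)^3\le\tfrac12(t'-t)^2 .$$
Let $C$ be given by Proposition 4.2. For $\lambda\in\Lambda$, cases (a) and (b) cannot occur with $t=\lambda$. So $f^{-1}(\lambda)$ is a single point of $\widehat Z$, and $\lambda$ is false. □

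In dimension four, the function can also be made differentiable at every point that the test examines.

**Theorem 4.2.** *Let $\Lambda\subset(0,1)$ have property* (M)*. There are an l.s.c. function $f:\mathbb R^4\to\mathbb R$ and a convex body $C$, with $\inf_Cf<0$ and $\sup_Cf>1$, such that:*

**i)** *$f$ is strictly pseudoconvex for $\partial^{D_+}$, and $\partial^{D_+}f$ is nonempty everywhere;*

**ii)** *for each $\lambda\in\Lambda$, the set $f^{-1}(\lambda)$ consists of one or two points of $C$, and at each such point $x$ the function $f$ is Fréchet differentiable and $\partial^\dagger f(x)\subset N(C,x)$.*

*If $\Lambda$ is compact and nowhere dense, one can also make $\partial^Ff$ nonempty everywhere. If $\Lambda$ is compact and null, one can in addition make $f$ strictly pseudoconvex for $\partial^\dagger$.*

*Proof.* **Cubes.** We index by finite words $\omega$ in the digits $0,\dots,7$. Let $Q_\emptyset=[0,\ell]^3$, with $\ell$ large. The eight children of a cube are its corner cubes, with side ratio $2/5$. For words of length $j$, the cubes $Q_\omega$ have side $d_j=\ell(2/5)^j$ and are at mutual sup-norm distance at least $d_j/2$.

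Let $Q_\omega^*$ be the closed sup-norm $d_j/5$-neighborhood of $Q_\omega$. These enlarged cubes are nested along each branch and disjoint within each generation. Let $\varphi_\omega:\mathbb R^3\to[0,1]$ be translated and rescaled copies of one smooth function, equal to $1$ on $Q_\omega$ and supported in $Q_\omega^*$.

**Levels.** For $\omega$ of length $j$, put
$$a_\omega=\sum_{i\le j}\omega_i8^{-i},\qquad J_\omega=[a_\omega-8^{-j},\,a_\omega+2\cdot8^{-j}].$$
Thus $J_\emptyset=[-1,2]$. If $\omega^-$ is the parent of $\omega$, then $A_\omega=\operatorname{int}(J_{\omega^-})\setminus J_\omega$ consists of two open intervals of total length $21\cdot8^{-j}$.

Choose a finite positive linear combination $\kappa_\omega$ of indicators of disjoint blocks in $A_\omega\setminus\Lambda$, such that
$$\Big|\int_I(\kappa_\omega-\mathbf 1_{A_\omega})\Big|\le16^{-j}\qquad\text{for every interval }I. \tag{10}$$
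To do so, cut $A_\omega$ into finitely many intervals of length at most $16^{-j}/2$. By (M) and Lemma 2.1, the interior of each piece contains a block missing $\Lambda$. Choose its coefficient so that its mass equals the length of the piece. At most two pieces contribute to (10).

If $\Lambda$ is compact and nowhere dense, take intervals as blocks. If $\Lambda$ is compact and null, take instead for $\kappa_\omega$ the indicator of a finite disjoint union of nondegenerate compact intervals that fills $A_\omega\setminus\Lambda$ up to measure $16^{-j}$.

**The function.** Put
$$w(t,y)=\mathbf 1_{\mathbb R\setminus(-1,2)}(t)+\sum_{\omega\ne\emptyset}\kappa_\omega(t)\varphi_\omega(y),\qquad W(t,y)=\int_0^tw(s,y)\,ds .$$
We have $\int\kappa_\omega\le22\cdot8^{-j}$. So generation $j$ contributes at most a fixed constant times $8^{-j}d_j^{-k}$ to $\|D_y^kW\|$, for $k=0,1,2$. Since $8^{-j}d_j^{-2}=\ell^{-2}(25/32)^j$, conditions (W1) and (W2) hold for large $\ell$. We also require $\ell^2\ge192$. Define $f$ by (3).

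**The exceptional pairs.** An infinite word $\xi$ determines a point $y_\xi\in\bigcap_jQ_{\xi|j}$ and a number $t_\xi=\sum_i\xi_i8^{-i}$. Let $Z$ be the set of all pairs $(t_\xi,y_\xi)$.

The sets $A_{\xi|j}$ are disjoint and cover $(-1,2)$ up to a countable set. Hence
$$w(\cdot,y_\xi)-1=\sum_{j\ge1}\big(\kappa_{\xi|j}-\mathbf 1_{A_{\xi|j}}\big)\quad\text{almost everywhere.}$$
The distance from $t_\xi$ to $A_{\xi|j}$ is at least $8^{-j}$. So (10) gives
$$\big|W(s,y_\xi)-W(t_\xi,y_\xi)-(s-t_\xi)\big|\le\sum_{8^{-j}\le|s-t_\xi|}16^{-j}\le2|s-t_\xi|^{4/3}. \tag{11}$$
Thus every pair of $Z$ is active. By Proposition 4.1 iii), $f$ is differentiable at each $x\in\widehat Z$, with the nonzero gradient $\nu(x)$.

If $\xi$ and $\xi'$ first differ at digit $j$, then $|t_\xi-t_{\xi'}|\le8^{1-j}$ and $\|y_\xi-y_{\xi'}\|\ge d_j/2$. By (11),
$$W(t_{\xi'},y_{\xi'})-W(t_\xi,y_{\xi'})\le24\cdot8^{-j}\le\frac{d_j^2}8\le\tfrac12\|y_{\xi'}-y_\xi\|^2 .$$
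So (8) holds. Let $C$ be given by Proposition 4.2.

**The other pairs.** Let $(t,y)\notin Z$ be active. The words with $y\in Q_\omega^*$ lie on one branch, so the corresponding sets $A_\omega$ are disjoint. If there are infinitely many such words, then $y=y_\xi$ for some $\xi$, and these sets shrink to $t_\xi\ne t$. In all cases, only finitely many of them meet a small neighborhood of $t$.

It follows that $w(\cdot,y)=\sigma\mathbf 1_K$ near $t$, where $\sigma>0$ and $K$ is one of the chosen blocks or one of the half-lines $(-\infty,-1]$, $[2,\infty)$. Since the pair is active, $t$ is a limit of points of $K$ from the left. In particular $t\in K$, so $t\notin\Lambda$. Every $\lambda\in(0,1)$ has one or two expansions in base $8$, and ii) follows from (4).

Near $t$, the function $W(\cdot,y)$ is $\sigma$-Lipschitz, and its upper left derivative at $t$ is $\sigma$. Proposition 4.1 iv) shows that $\partial^{D_+}f$ is nonempty at $(y,H(t,y))$ and does not contain $0$. This proves i).

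When the blocks are intervals, the left derivative exists, so $\partial^Ff$ is nonempty too. In the null case we have $w\le1$, and Proposition 4.1 ii) applies. □

## 5. Characterizations of sets of false levels

**Theorem 5.1.** *Let $X$ be a Banach space and $\Lambda\subset\mathbb R$ a bounded set. Say that $\Lambda$ is $\partial$-realizable if $\Lambda\subset\mathcal F_\partial(f,C)$ for some $\partial$-admissible pair $(f,C)$ in $X$.*

**i)** *If $\dim X\ge2$, then $\Lambda$ is $\partial^{CR}$-realizable if and only if it has property* (M).

**ii)** *If $\dim X\ge4$, then $\Lambda$ is $\partial^{D_+}$-realizable if and only if it has property* (M).

**iii)** *If $\dim X\ge4$, then $\Lambda$ is $\partial^F$-realizable if and only if it is nowhere dense.*

*In each case one can take $f$ real-valued, and $C$ closed and bounded with nonempty interior.*

*Proof.* The conditions pass to subsets, so their necessity follows from Theorem 3.1.

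For sufficiency, an increasing affine change of values reduces us to $\operatorname{cl}\Lambda\subset(0,1)$. In iii), replace $\Lambda$ by its closure. Theorems 4.1 and 4.2 then give the required pair $(f,C)$ in $\mathbb R^n$, with $n=2$ or $n=4$. In iii), we use that pseudoconvexity for $\partial^{D_+}$ implies pseudoconvexity for $\partial^F$.

Write $X=\mathbb R^n\oplus Y$ with $Y$ closed, and let $\pi$ be the projection onto $\mathbb R^n$. For each of the three subdifferentials, the definitions give $\partial(f\circ\pi)(x)=\pi^*\partial f(\pi x)$. Take the function $f\circ\pi$ and the sum of $C$ with the closed unit ball of $Y$. This pair is admissible and has the same false levels. □

**Theorem 5.2.** *For $n\ge4$ and a compact set $\Lambda\subset\mathbb R$, the following are equivalent.*

**i)** *$|\Lambda|=0$.*

**ii)** *There is a $\partial^{CR}$-admissible pair $(f,C)$ in $\mathbb R^n$ such that $C$ has nonempty interior, $\partial^Ff$ is nonempty on $C$, and $\Lambda\subset\mathcal F_{\partial^{CR}}(f,C)$.*

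*Proof.* Theorem 3.2 gives ii) ⇒ i). The converse is the last part of Theorem 4.2, rescaled and extended as in the preceding proof. □

To illustrate Theorem 5.1, fix $\varepsilon>0$. In each subinterval of $(0,1)$ with rational endpoints, choose a Cantor set of positive measure, with the sum of the measures below $\varepsilon$. The complement $\Lambda$ of their union in $(0,1)$ is a dense $G_\delta$ set of measure greater than $1-\varepsilon$, and it has property (M). Thus, for one strictly pseudoconvex function on the plane and one convex body, the Clarke–Rockafellar test accepts a non-maximal point at every level in $\Lambda$. The level sets $f^{-1}(\lambda)$, $\lambda\in\Lambda$, lie entirely in $C$. Testing infeasible points of the level set as well, as in Strekalovsky's formulation, therefore changes nothing.

The last result shows that restrictions on the dimension are needed. Its part iii) parallels the results of Ferry [4] and Fu [5] on critical values of distance functions.

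**Proposition 5.1.** *Let $(f,C)$ be $\partial$-admissible, where $\partial$ is $\partial^F$, $\partial^{D_+}$ or $\partial^{CR}$.*

**i)** *If $C$ lies on a line, there is at most one false level.*

**ii)** *If $X=\mathbb R^2$ and $\partial=\partial^F$, the false levels form a null set.*

**iii)** *If $X=\mathbb R^n$ with $n\le3$, the false levels attained at a point of $C$ where $f$ is Fréchet differentiable form a null set.*

*Proof.* Let $x\in C$ be at a false level, let $x^*\in\partial f(x)$, and take $a\in C$ with $f(a)<f(x)$. Then $\langle x^*,x-a\rangle>0$ and $x^*\in N(C,x)$. So $x$ is not in the relative interior of $C$.

**i)** False levels occur only at endpoints of $C$. If $C$ contains two endpoints, the larger of their values is $\max_Cf$, by quasiconvexity.

**ii)** By i), we may assume that $C$ has interior. Parametrize its boundary locally as a convex graph $\gamma:I\to\mathbb R^2$, with $I$ a bounded interval. Let $E$ be the set of $s$ such that $\gamma$ is differentiable at $s$ and $\gamma(s)$ is a point of $C$ at a false level. Only countably many points are lost by requiring differentiability.

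For $s\in E$, the subgradients annihilate $\gamma'(s)$, so $f(\gamma(s'))\ge f(\gamma(s))-o(|s'-s|)$. Given $\varepsilon>0$, the set $E$ is thus an increasing union of sets $E_m$ on which $f\circ\gamma$ is $\varepsilon$-Lipschitz at distances below $1/m$. Each $f(\gamma(E_m))$ has outer measure at most $\varepsilon|I|$. The same bound follows for $f(\gamma(E))$, and $\varepsilon$ is arbitrary.

**iii)** Cover the points in question by countably many sets $T$ with two properties. First, $f$ varies by at most $1$ on $T$. Second, for some $m=m(T)$,
$$f(y)\le f(x)+m\|y-x\|\qquad(x\in T,\ \|y-x\|\le1/m).$$
For $x\in T$, put $u(x)=\nabla f(x)/\|\nabla f(x)\|\in N(C,x)$ and $p(x)=x+u(x)$.

Let $x,x'\in T$ with $\tau=f(x')-f(x)>0$. Then $f<f(x')$ on the open ball of center $x$ and radius $\tau/m$. Pseudoconvexity gives $\langle u(x'),x'-x\rangle\ge\tau/m$, while $\langle u(x),x'-x\rangle\le0$. Hence
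$$\|p(x')-p(x)\|^2\ge2\tau/m .$$
The points $p(x)$ lie on the boundary of the convex set $\{y:\operatorname{dist}(y,C)\le1\}$. This boundary is covered by countably many Lipschitz images of planar sets. So $f(T)$ is a countable union of sets $q(E)$, where $E\subset\mathbb R^2$ is bounded and $|q(s)-q(s')|\le M\|s-s'\|^2$ on $E$ for some $M$.

By Whitney's extension theorem [12, Chapter VI], such a $q$ extends to a $C^{1,1}$ function on $\mathbb R^2$ whose gradient vanishes on $E$. By Bates' theorem [1], the critical values of a $C^{1,1}$ function on $\mathbb R^2$ form a null set. □

Thus dimension two is optimal in Theorem 5.1 i), dimension four is optimal in Theorem 4.2, and Theorem 5.1 iii) fails in the plane. We have not determined the realizable sets for $\partial^F$ and $\partial^{D_+}$ in dimensions two and three.
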